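\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cond}[2]{\par\medskip\noindent\textbf{Condition #1.} #2\par\medskip}

\begin{document}

\title{Choice with Compromise:\\ Weak Orders and Any Number of Vetoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimal compromise model of V\'azquez Corte (2020), a weak order forms
a shortlist and a linear order vetoes one of its members. I extend the
characterization of that model to vetoes by weak orders, a case left open
there, and to any number of vetoes. A veto removes all the worst remaining
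alternatives, unless this would remove everything. Final choices are observed
on every finite menu, and nothing else is observed. When one preference casts
all the vetoes, in a number that may depend on the indifference class of the
shortlist, three independent conditions characterize behavior. When each veto
is cast by its own weak order and the set of alternatives is finite, three
recursively applied conditions characterize behavior. In that case I also
determine the least number of vetoers that explains the data, which gives a
characterization for every committee size.

\medskip
\noindent\textbf{J.E.L. codes:} D01, D71.
\end{abstract}

\section{Introduction}

A decision maker (DM) who has to accommodate other people may keep control of
a decision and still let them strike out the options they like least. Her
choices then need not maximize any preference. An option that is never chosen
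can attract a veto and so protect another one. An observer who sees only final
choices would like to know whether they arise in this way, and how much veto
power is needed to explain them.

V\'azquez Corte (2020) answers the first question for one veto cast by a
linear order. In that model the DM shortlists the best alternatives of a weak
order, and the linear order deletes its worst member of any shortlist with at
least two members. Theorem 1 of that paper characterizes the model by five
conditions on a finite set of alternatives. The paper ends by asking for the
extension in which the second preference is a weak order and may delete
several alternatives.

I solve that problem within two larger models. In both, a vetoer deletes all
of his worst remaining alternatives, and abstains if he is indifferent among
all that remain. In both, I assume that choice is observed on every finite
menu.

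In the first model, one weak order vetoes repeatedly. The number of rounds is
unobserved, and may depend on the DM's indifference class that contains the
shortlist. Theorem 1 characterizes this model by three independent conditions,
none of which mentions the number of rounds. The set of alternatives may be
infinite. The case of one round answers the open question, and ruling out ties
as well gives the original model (Corollary 1).

In the second model, the members of a committee veto one after another. Their
preferences are arbitrary weak orders on a finite set of $n$ alternatives.
Theorem 2 characterizes this model by three conditions, which are applied to
the observed choices and then to a sequence of correspondences derived from
them. It also gives the exact size of the smallest committee that explains the
data. This size can be computed in time polynomial in the number of menus. It
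is at most $n-1$, and the bound is attained for every $n\geq 3$. The main
difficulty is abstention: the first veto actually cast may come from different
members in different menus.

The two-stage structure goes back to Manzini and Mariotti (2007); see
Garc\'{\i}a-Sanz and Alcantud (2015) for correspondences. Bhardwaj and Manocha
(2021) characterize single-valued choice in which the minimal alternatives of
a transitive relation are rejected once and a second relation then selects.
For a weak order, their rejection step is the veto used here. They build on
Borah and Garg (2020), where both relations are linear orders. That procedure
is a special committee. So is a finite checklist in the sense of Mandler,
Manzini and Mariotti (2012), in which each vetoer has two indifference
classes. Successive vetoes have also been studied as a voting rule (Mueller,
1978; Bouveret et al., 2017), with preferences as inputs rather than unknowns.

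The closest precedent for the method of Theorem 2 is Do\u{g}an, Do\u{g}an and
Y\i ld\i z (2019). They characterize rules in which linear orders take turns
picking one alternative each, and the outcome is observed for every number of
turns. They uncover later orders by keeping in the menu the alternatives that
occupy the earlier ones. I use the same device, in a setting with ties,
abstentions, a hidden shortlist and no observation of intermediate rounds. The
proofs below are self-contained.

\section{Interpretation}

A host is choosing a film. She lists those she likes best and invites a guest
to cross out the ones he likes least. If he cares only about genre, he crosses
out a whole genre. If every listed film has the same genre, he has no reason
to object to one rather than another, and the list stands. The host may let
him do this several times, and her patience may depend on how good the listed
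films are. This is the first model.

If there are several guests, the list travels around the room and each guest
acts once on what is left. This is the second model. Guests veto sincerely.
The observer sees the available films and the final list, but does not know
the tastes of anyone present, or even the number of guests.

\section{Model}

Let $X$ be a nonempty set. A \emph{menu} is a nonempty finite subset of $X$. A
\emph{choice correspondence} $c$ assigns to every menu $A$ a nonempty set
$c(A)\subseteq A$. I put $c(\varnothing)=\varnothing$. A \emph{weak order} is
a complete and transitive relation, and a \emph{linear order} is an
antisymmetric one. For a weak order $S$, the sets of best and worst members of
$A$ are $\max(A,S)$ and $\min(A,S)$. A set $D$ is an \emph{$S$-lower set} if
$x\in D$ and $xSy$ imply $y\in D$. The \emph{veto} of $S$ is
\[
v_S(A)=
\begin{cases}
A & \text{if }\min(A,S)=A,\\
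A\setminus\min(A,S) & \text{otherwise.}
\end{cases}
\]

\begin{definition}\upshape
A \emph{repeated compromise} (RC) representation of $c$ consists of weak
orders $R$ and $S$ and a positive integer $k(T)$ for each indifference class
$T$ of $R$, such that for every menu $A$
\[
c(A)=v_S^{\,k(T)}(\max(A,R)),\qquad\text{where }\max(A,R)\subseteq T.
\]
The exponent denotes iteration.
\end{definition}

The minimal compromise model is the case in which $X$ is finite, $S$ is linear
and $k\equiv1$.

\begin{definition}\upshape
Let $X$ be finite. A \emph{committee representation} of $c$ with $p\geq0$
vetoers consists of weak orders $R,S_1,\dots,S_p$ such that for every menu $A$
\[
c(A)=v_{S_p}\circ\dots\circ v_{S_1}(\max(A,R)).
\]
It is \emph{pure} if $R$ is totally indifferent. If $c$ has a committee
representation, it is a \emph{committee correspondence}.
\end{definition}

Restricting the orders to $Y\subseteq X$ gives a representation of the
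restriction $c|_Y$ of $c$ to the menus in $Y$. Two more facts will be used
repeatedly.

\begin{lemma}\label{glue}
Let $X$ be finite.
\begin{enumerate}
\item[(a)] Every committee correspondence has a pure representation.
\item[(b)] Suppose that each cell of a partition of $X$ carries a choice
correspondence with a pure representation by at most $p$ vetoers. Then there
are $p$ weak orders on $X$ whose successive vetoes reproduce each of these
correspondences on the menus inside its cell.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), applying $v_R$ to $A$ a total of $|X|-1$ times gives $\max(A,R)$. For
(b), add totally indifferent vetoers until each cell has exactly $p$. Let the
$j$th order on $X$ rank the cells in any fixed linear order, and agree inside
each cell with that cell's $j$th vetoer.
\end{proof}

Part (b) shows that on a finite set every RC correspondence is a committee
correspondence.

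\section{Revelation of Preferences}

For any choice correspondence, write $x\succsim y$ if $x\in c(\{x,y\})$. Let
$\succ$ and $\sim$ be the asymmetric and symmetric parts of $\succsim$. Say
that $x$ and $y$ are \emph{tied} if $x\sim y$, and let $[x]=\{y:y\sim x\}$. In
both models a pair is decided by the first preference that is not indifferent
on it. Thus $\succsim$ is the lexicographic combination of the underlying
preferences, and is a weak order.

For a finite set $D$, let $\ell(D)$ be the largest size of a subset of $D$ in
which no two distinct members are tied. Put
\[
\rho(A)=\ell(A\setminus c(A)).
\]
When $\succsim$ is a weak order, I call its indifference classes within a set
the \emph{levels} of that set. Then $\ell$ counts levels.

V\'azquez Corte detects a vetoed alternative by the effect of removing it from
the menu. With weak orders this test needs to be adjusted.

\begin{example}\upshape
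Let $R$ be totally indifferent on $X=\{x,y,z,z'\}$ and let $k=1$. Let $S$ rank
$x$ first, $y$ second, and $z,z'$ jointly last. Removing $z$ from $\{x,y,z\}$
changes the choice from $\{x,y\}$ to $\{x\}$. Removing $z$ from $X$ changes
nothing, because $z'$ still attracts the veto. $\blacktriangle$
\end{example}

I therefore remove an alternative together with everything tied to it. Call a
menu $A$ \emph{tight} if
\[
c(A)\neq A\quad\text{and}\quad c(A\setminus[x])\neq c(A)\ \text{ for every }x\in A.
\]
In a tight menu something is rejected, and yet every level matters.

\begin{lemma}\label{form}
Let $(R,S,k)$ be an RC representation of $c$. Let $A$ be a menu, let
$M=\max(A,R)$, and let $T$ be the class of $R$ containing $M$.
\begin{enumerate}
\item[(a)] $c(A)$ consists of the top $\max\{1,\ell(M)-k(T)\}$ levels of $M$.
\item[(b)] $A$ is tight if and only if $A\subseteq T$ and
$\ell(A)\geq k(T)+2$. In that case $\rho(A)=k(T)$.
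\end{enumerate}
\end{lemma}

\begin{proof}
On $T$ the relations $S$ and $\succsim$ agree. Each round removes the bottom
level unless only one is left, which gives (a).

If $x\in A\setminus T$, then $[x]$ misses $M$, so removing it has no effect
and $A$ is not tight. Let $A\subseteq T$. If $\ell(A)=1$, then $c(A)=A$. If
$2\leq\ell(A)\leq k(T)+1$, the choice is the top level both before and after
the bottom level is removed. If $\ell(A)\geq k(T)+2$, exactly $k(T)$ levels
are rejected, and removing any level lowers the number of chosen levels by
one. This proves (b).
\end{proof}

Call a class $T$ of $R$ \emph{active} if it has at least $k(T)+2$ levels. The
next lemma says exactly what choices reveal about an RC representation.

\begin{lemma}\label{ident}
Two triples $(R,S,k)$ generate the same choices if and only if they have the
same lexicographic combination $\succsim$, the same active classes, and the
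same values of $k$ on those classes.
\end{lemma}

\begin{proof}
Choices determine $\succsim$ and the tight menus. By Lemma \ref{form}(b), the
active classes are the sets $\{x:A\cup\{x\}\text{ is tight}\}$ with $A$ tight,
and the corresponding value of $k$ is $\rho(A)$. Conversely, if the top level
of a menu $A$ lies in an active class $T$, Lemma \ref{form}(a) determines
$c(A)$ from $A\cap T$, $\succsim$ and $k(T)$. Otherwise it gives
$c(A)=\max(A,\succsim)$.
\end{proof}

Finally, write $x\trianglerighteq y$ if $x\succsim y$ or if some tight menu
contains both $x$ and $y$. By Lemma \ref{form}, $x\trianglerighteq y$ implies
$xRy$ in every RC representation.

\section{Characterization}

\subsection{One vetoer}

I begin with the one condition that I take unchanged from V\'azquez Corte. It
is the axiom $\beta^{+}$ of Bordes (1976).

\cond{1}{If $A\subseteq B$ and $A\cap c(B)\neq\varnothing$, then
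$c(A)\subseteq c(B)$.}

The second condition says that a larger menu rejects at least as many
alternatives, when tied alternatives are counted once. It is a counterpart,
for rejections, of the law of aggregate demand of Hatfield and Milgrom (2005).

\cond{2}{If $A\subseteq B$, then $\rho(A)\leq\rho(B)$.}

The third says that a tight menu stays tight when it receives an alternative
that lies, in the revealed ranking, between two of its members. The two
members may coincide.

\cond{3}{If $A$ is tight, $a,b\in A$ and
$a\trianglerighteq x\trianglerighteq b$, then $A\cup\{x\}$ is tight.}

\begin{example}\upshape
The three conditions are independent. In each case below, $c$ selects the
smallest number from every menu not mentioned.

(i) Let $X=\{1,2,3\}$ and $c(X)=\{2\}$. Condition 1 fails for
$\{1,2\}\subseteq X$. Condition 2 holds since $\rho(A)=|A|-1$, and no menu is
tight.

(ii) Let $X=\{1,2,3\}$ and $c(X)=X$. Condition 2 fails since $\rho(X)=0$.
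Condition 1 holds, and no menu is tight.

(iii) Let $X=\{1,2,3,4\}$ and $c(\{1,2,4\})=c(X)=\{1,2\}$. Condition 1 holds,
since the two exceptional menus are contained in no other menu and
$c(A)\subseteq\{1,2\}$ whenever $A$ meets $\{1,2\}$. Condition 2 holds, since
$\rho$ is $1$ on pairs, $1$ or $2$ on triples, and $2$ on $X$. The menu
$\{1,2,4\}$ is tight and $2\succ3\succ4$, but $X$ is not tight. So Condition 3
fails. $\blacktriangle$
\end{example}

\begin{theorem}\label{one}
Let $X$ be any nonempty set. A choice correspondence on the finite menus of
$X$ has an RC representation if and only if it satisfies Conditions 1--3. In
that case one can take $R$ to be $\trianglerighteq$ and $S$ to be $\succsim$.
\end{theorem}

\begin{proof}
Suppose first that $(R,S,k)$ represents $c$, and let $A\subseteq B$. If $A$
misses $\max(B,R)$, then $A\subseteq B\setminus c(B)$, and Conditions 1 and 2
hold for this pair. Otherwise $\max(A,R)=A\cap T$ and $\max(B,R)=B\cap T$ for
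the same class $T$.

For Condition 1, take $x\in c(A)$ and $y\in A\cap c(B)$. If $x$ is in the top
level of $A$, then $x\succsim y$, and $x\in c(B)$ by Lemma \ref{form}(a). If
not, at least $k(T)$ levels of $A\cap T$ lie below $x$. The same is then true
in $B\cap T$, so again $x\in c(B)$. For Condition 2, note that
\[
\rho(A)=\ell(A\setminus T)+\min\{k(T),\,\ell(A\cap T)-1\},
\]
and that neither term falls when $A$ is replaced by $B$.

For Condition 3, a tight menu $A$ lies in a class $T$ and has at least
$k(T)+2$ levels. If $a\trianglerighteq x\trianglerighteq b$ with $a,b\in A$,
then $aRxRb$, so $x\in T$. By Lemma \ref{form}(b), $A\cup\{x\}$ is tight.

Now suppose that $c$ satisfies Conditions 1--3.

\medskip\noindent\emph{Step 1: $\succsim$ is a weak order, and $c(A)$ consists
of the top $\ell(A)-\rho(A)$ levels of $A$.}
Condition 1, applied to the submenu $\{x,y\}$, gives
\begin{equation}\label{upper}
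x\in A,\quad y\in c(A),\quad x\succsim y\quad\Longrightarrow\quad x\in c(A).
\end{equation}
The relation $\succsim$ is complete. If $x\succsim y\succsim z\succ x$, then
(\ref{upper}) forces all three to be chosen from $\{x,y,z\}$. Then
$\rho(\{x,y,z\})=0<1=\rho(\{x,z\})$, contrary to Condition 2. So $\succsim$ is
transitive, and the rest of the claim follows from (\ref{upper}).

\medskip\noindent\emph{Step 2: if $B$ is tight and $x\in B$, then
$\rho(B\setminus\{x\})=\rho(B)$.}
First, $c(B)$ has at least two levels. Otherwise, take a rejected $z\in B$.
The set $c(B\setminus[z])$ contains the top level $c(B)$ by Step 1, and is
contained in it by Condition 1. This contradicts tightness.

Hence $B\setminus[x]$ meets $c(B)$. By Condition 1 and tightness,
$c(B\setminus[x])$ is a proper subset of $c(B)$. Both are unions of levels of
$B$, so
\[
\rho(B\setminus[x])=\ell(B)-1-\ell(c(B\setminus[x]))
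\geq\ell(B)-\ell(c(B))=\rho(B).
\]
Since $B\setminus[x]\subseteq B\setminus\{x\}\subseteq B$, Condition 2 gives
the claim.

\medskip\noindent\emph{Step 3: $\trianglerighteq$ is a weak order.}
Write $x\approx y$ if $x\sim y$ or some tight menu contains both. Condition 3
with $a=b$ gives
\begin{equation}\label{add}
A\text{ tight},\quad a\in A,\quad x\approx a\quad\Longrightarrow\quad
A\cup\{x\}\text{ tight}.
\end{equation}
The relation $\approx$ is reflexive and symmetric. Suppose
$x\approx y\approx z$. If both pairs are tied, then $x\sim z$. Otherwise $y$
lies in a tight menu $A$, and two uses of (\ref{add}) show that
$A\cup\{x,z\}$ is tight. So $\approx$ is an equivalence relation.

Its classes are intervals of $\succsim$. Indeed, let $a\approx b$ and
$a\succsim x\succsim b$. If $a\sim b$, then $x\sim a$. Otherwise a tight menu
contains $a$ and $b$, and Condition 3 lets us add $x$ to it. In both cases
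$x\approx a$. Of two disjoint intervals, one lies strictly above the other.
Since $x\trianglerighteq y$ means that $x\succsim y$ or $x\approx y$, the
relation $\trianglerighteq$ is a weak order whose indifference classes are
those of $\approx$. Let $R$ be $\trianglerighteq$ and $S$ be $\succsim$. Their
lexicographic combination is $\succsim$.

\medskip\noindent\emph{Step 4: the number of rounds.}
Every tight menu lies in one class of $R$. Suppose a class $T$ contains a
tight menu $A$, and let $B$ be a menu with $A\subseteq B\subseteq T$. Add the
members of $B\setminus A$ one at a time. By (\ref{add}) and Step 2, $B$ is
tight and $\rho(B)=\rho(A)$. Comparing two tight menus in $T$ with their union
shows that all tight menus in $T$ have the same value of $\rho$. Call it
$k(T)$; it is positive. For every menu $M\subseteq T$, Condition 2 applied to
$M\subseteq M\cup A$ gives
\begin{equation}\label{cap}
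\rho(M)\leq k(T).
\end{equation}
A class $T$ with no tight menu is a single level. There I set $k(T)=1$, and
(\ref{cap}) holds because $\rho(M)=0$.

\medskip\noindent\emph{Step 5: the representation.}
Fix a menu $A$, and let $M=\max(A,R)=A\cap T$. The set $M$ contains the top
level of $A$, so $c(M)\subseteq c(A)$ by Condition 1. I show that $c(A)$ is
the set described in Lemma \ref{form}(a).

If $c(A)$ has one level, then $c(A)=c(M)$ is the top level of $M$. By
(\ref{cap}), $\ell(M)-1=\rho(M)\leq k(T)$, as required.

Otherwise, take a menu $A_0\subseteq A$ that is minimal under inclusion among
those with $c(A_0)=c(A)$. It contains an untied pair, so $\rho(A_0)\geq1$ by
Condition 2. Together with minimality, this makes $A_0$ tight. It therefore
lies in one class of $R$. As it contains the top level of $A$, we have
$A_0\subseteq M$. By Step 4, $\rho(M)=k(T)$. By Condition 1,
\[
c(A)=c(A_0)\subseteq c(M)\subseteq c(A).
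\]
So $c(A)=c(M)$ consists of the top $\ell(M)-k(T)$ levels of $M$.
\end{proof}

\begin{corollary}
Fix an integer $q\geq1$. There are weak orders $R,S$ with
$c(A)=v_S^{\,q}(\max(A,R))$ for all menus $A$ if and only if $c$ satisfies
Conditions 1--3 and $\rho(A)=q$ for every tight menu $A$. In that case $S$ can
be taken linear if and only if no two distinct alternatives are tied.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{one} and Lemma \ref{form}(b). For
sufficiency, Step 4 gives $k(T)=q$ on each class containing a tight menu. The
other classes are single levels, where $k(T)$ can be set to $q$ without
effect. A linear $S$ leaves no pair tied. If no pair is tied, then $\succsim$
is linear.
\end{proof}

The case $q=1$ answers the question of V\'azquez Corte. \emph{Minimal
compromise between two weak orders is characterized by Conditions 1--3 and the
requirement that the rejected members of each tight menu be tied with one
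another.}

\subsection{Several vetoers}

From now on $X$ is finite, with $n$ members. When vetoers disagree, Condition
1 may fail. Case (i) of Example 2 arises if the first vetoer prefers smaller
numbers and the second prefers larger ones. I therefore need different
conditions. The first is No Binary Cycles.

\cond{4}{The relation $\succsim$ is transitive.}

Given Condition 4, let $Z=\min(X,\succsim)$ and $X'=X\setminus Z$. The next
condition says that the members of $Z$ are interchangeable, and are chosen
only when nothing else is available.

\cond{5}{If $A\subseteq Z$, then $c(A)=A$. If $A$ meets both $Z$ and $X'$,
then $c(A)=c(A\cup Z)\subseteq X'$.}

If Conditions 4 and 5 hold and $X'\neq\varnothing$, then
\[
c'(B)=c(B\cup Z)\qquad\text{for menus }B\subseteq X'
\]
defines a choice correspondence on $X'$, the \emph{derived correspondence}.
The idea is that $Z$ absorbs the first veto, so that $c'$ displays the rest of
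the committee.

Comparing $c$ with $c'$ yields a candidate for the first vetoer. A \emph{cut}
is a nonempty proper subset $D$ of $X'$ such that $x\succ y$ for all
$x\in X'\setminus D$ and $y\in D$. It is \emph{replaceable} if, for every menu
$A\subseteq X'$ that meets both $D$ and $X'\setminus D$, there is a nonempty
$N\subseteq A\cap D$ with
\[
c(A)=c'(A\setminus N).
\]
That is, some alternatives below the cut can be exchanged for $Z$ without
changing the choice. The set $Z$ and the sets $Z\cup D$, with $D$ replaceable,
form a chain under inclusion. Let $xS^cy$ if every set in this chain that
contains $x$ also contains $y$. Then $S^c$ is a weak order on $X$ with bottom
class $Z$, and its nonempty proper lower sets are the sets in the chain.

The last condition says that $Z$ has no effect where $S^c$ would abstain, and
that one target of its veto does the work of several. It is vacuous if
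$X'=\varnothing$.

\cond{6}{Let $A\subseteq X'$ be a menu and $N=\min(A,S^c)$. If $N=A$, then
$c(A\cup Z)=c(A)$. If $N\neq A$ and $|N|\geq2$, then
$c(A\setminus\{x\})=c(A)$ for every $x\in N$.}

The following lemma shows that if any weak order links $c$ to $c'$, then $S^c$
does.

\begin{lemma}\label{link}
Let $c$ satisfy Conditions 4 and 5, with $X'\neq\varnothing$. The following
are equivalent.
\begin{enumerate}
\item[(i)] Condition 6 holds.
\item[(ii)] $c(A)=c'(v_{S^c}(A))$ for every menu $A\subseteq X'$.
\item[(iii)] There is a weak order $S$ on $X'$ such that $c(A)=c'(v_S(A))$ for
every menu $A\subseteq X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a menu $A\subseteq X'$. Put $N=\min(A,S^c)$ and $B=A\setminus N$. If
$B\neq\varnothing$, some replaceable cut $D$ has $A\cap D=N$. Hence for every
nonempty $K\subseteq N$,
\begin{equation}\label{swap}
c(B\cup K)=c'(B\cup K')\quad\text{for some }K'\subsetneq K.
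\end{equation}
In particular, $c(B\cup\{z\})=c'(B)$ for every $z\in N$.

Assume (i). If $N=A$, then $c(A)=c'(A)$. Otherwise remove members of $N$ one
at a time until only one, say $z$, is left. This gives
$c(A)=c(B\cup\{z\})=c'(B)$. So (ii) holds. Conversely, (ii) implies (i),
because $v_{S^c}(A)=A$ in the first case of Condition 6 and
$v_{S^c}(A\setminus\{x\})=v_{S^c}(A)$ in the second. Clearly (ii) implies
(iii).

Assume (iii). If $S$ ranks $x$ strictly above $y$, then
$c(\{x,y\})=c'(\{x\})=\{x\}$. Thus every nonempty proper $S$-lower subset of
$X'$ is a cut. It is replaceable, since in any menu meeting both sides we can
remove the $S$-worst members. So every strict comparison of $S$ is a strict
comparison of $S^c$. It follows that $N\subseteq N^*$, where $N^*=\min(A,S)$.

If $N=N^*$, the two vetoes agree at $A$ and (ii) holds there. Suppose
$N\subsetneq N^*$. Then $B=v_{S^c}(A)$, and I must show $c(A)=c'(B)$.

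If $N^*\neq A$, take $z\in N$. Then
$v_S(B\cup\{z\})=A\setminus N^*=v_S(A)$, and so $c(A)=c(B\cup\{z\})=c'(B)$.

If $N^*=A$, then $c$ and $c'$ agree on every submenu of $A$ by (iii). Now
(\ref{swap}) says that $c'(B\cup K)=c'(B\cup K')$ for some $K'\subsetneq K$.
Starting from $K=N$ and repeating until $K$ is empty gives
$c(A)=c'(A)=c'(B)$.
\end{proof}

The true first vetoer may have a bottom class larger than $Z$, so $c'$ need
not be generated by the remaining members of the true committee. The next
lemma shows that it is nevertheless generated by some committee.

\begin{lemma}\label{derive}
A committee correspondence $c$ satisfies Conditions 4--6. If
$X'\neq\varnothing$, then $c'$ is a committee correspondence.
\end{lemma}

\begin{proof}
I use induction on $|X|$. Take a pure representation $S_1,\dots,S_p$. The
relation $\succsim$ is the lexicographic combination of these orders, so
Condition 4 holds and every vetoer is indifferent on $Z$. Hence $c(A)=A$ for
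$A\subseteq Z$. This settles the case $X'=\varnothing$, which includes
$|X|=1$.

Let $X'\neq\varnothing$. Some vetoer is then not totally indifferent, and we
may delete those who are. Put $W=\min(X,S_1)$ and $U=X\setminus W$. Then
$U\neq\varnothing$ and $Z\subseteq W$. Let $e$ be the composition of the
vetoes of $S_2,\dots,S_p$. Then
\begin{equation}\label{mixed}
c(A)=e(A\cap U)\quad\text{whenever $A$ meets both $U$ and $W$.}
\end{equation}
The induction hypothesis applies to $c|_W$, whose bottom level is $Z$. The
second part of Condition 5 follows from that hypothesis if $A\subseteq W$, and
from (\ref{mixed}) otherwise. For a menu $B\subseteq X'$ we obtain
\begin{equation}\label{prime}
c'(B)=
\begin{cases}
e(B\cap U)&\text{if $B$ meets $U$,}\\
(c|_W)'(B)&\text{if }B\subseteq W\setminus Z.
\end{cases}
\end{equation}

If $W=Z$, then $c'=e|_U$ is a committee correspondence, and $S_1$ satisfies
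Lemma \ref{link}(iii). Suppose $W\neq Z$. By induction $(c|_W)'$ is a
committee correspondence. Combine it with $e|_U$ by Lemma \ref{glue}, and use
a shortlist that ranks the class $U$ above the class $W\setminus Z$. By
(\ref{prime}), the result represents $c'$.

By induction and Lemma \ref{link}, some weak order on $W\setminus Z$ satisfies
(iii) for $c|_W$. Extend it to a weak order $S$ on $X'$ by placing $U$
strictly above $W\setminus Z$ and ordering $U$ by $S_1$. I claim that
$c(A)=c'(v_S(A))$ for every menu $A\subseteq X'$. For
$A\subseteq W\setminus Z$ this holds by the choice of $S$ and (\ref{prime}).
For $A\subseteq U$ both sides equal $e(v_{S_1}(A))$. If $A$ meets both sets,
then $v_S(A)\cap U=A\cap U$, so both sides equal $e(A\cap U)$. Lemma
\ref{link} now gives Condition 6.
\end{proof}

Say that $c$ satisfies Conditions 4--6 \emph{recursively} if they hold for
$c_1=c$, then for $c_2=c_1'$, and so on until no alternatives remain. Let
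$Z_i$ be the bottom level of $c_i$. The sets $Z_1,\dots,Z_m$ partition $X$.
Put $Y_{i,j}=Z_i\cup\dots\cup Z_j$, which is empty if $j<i$. Then $c_i$ is
defined on the menus in $Y_{i,m}$, and is read from the data as
\[
c_i(B)=c(B\cup Y_{1,i-1}).
\]

To count vetoers, I need to record when several of the sets $Z_i$ can share
one veto. For $i\leq t<j$, say that $t$ \emph{splits} $(i,j)$ if
\[
c_i(B\cup N)=c_{t+1}(B)\quad\text{for all menus }B\subseteq Y_{t+1,j}
\text{ and }N\subseteq Y_{i,t}.
\]
By Condition 5, $t=i$ always splits $(i,j)$. Define $h(i,i)=0$ and, for $i<j$,
\[
h(i,j)=1+\min_{t\text{ splits }(i,j)}\max\{h(i,t),\,h(t+1,j)\}.
\]
The shortlist can do part of the work. Call $t\in\{1,\dots,m-1\}$ a
\emph{break} if $c(B\cup N)=c(B)$ for all menus $B\subseteq Y_{t+1,m}$ and
$N\subseteq Y_{1,t}$. List $0$, the breaks and $m$ as
$0=t_0<t_1<\dots<t_u=m$, and put
\[
\kappa(c)=\max_{1\leq s\leq u}h(t_{s-1}+1,\,t_s).
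\]

\begin{theorem}\label{many}
Let $c$ be a choice correspondence on all menus of a set with $n$
alternatives.
\begin{enumerate}
\item[(a)] $c$ is a committee correspondence if and only if it satisfies
Conditions 4--6 recursively.
\item[(b)] For every $p\geq0$, $c$ has a committee representation with $p$
vetoers if and only if it satisfies Conditions 4--6 recursively and
$\kappa(c)\leq p$.
\item[(c)] Every committee correspondence has $\kappa(c)\leq n-1$. For each
$n\geq3$, some committee correspondence attains this bound.
\item[(d)] The conditions can be checked, and a representation with the fewest
vetoers found when one exists, in time polynomial in the number of menus.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Necessity follows by repeated use of Lemma \ref{derive}. For sufficiency,
I show by induction on $m$ that $c$ has a pure representation with $m-1$
vetoers. If $m=1$, then $c(A)=A$ for all $A$. If $m>1$, then $c'$ has a pure
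representation with $m-2$ vetoers. By Lemma \ref{glue}(b), extend their orders
to $X$ so that they leave the menus in $Z$ unchanged. Let $S^c$ veto before
them.

A menu $A\subseteq Z$ is left unchanged. If $A$ meets both $Z$ and $X'$, the
outcome is $c'(A\setminus Z)=c(A\cup Z)$. In both cases the outcome is $c(A)$
by Condition 5. If $A\subseteq X'$, the outcome is $c'(v_{S^c}(A))$, which is
$c(A)$ by Lemma \ref{link}.

\medskip
(b) By (a), we may assume that the conditions hold recursively. Let $c_{i,j}$
be the restriction of $c_i$ to $Y_{i,j}$. It is a committee correspondence by
(a). Let $H(i,j)$ be the least number of vetoers in a pure representation of
it.

\medskip\noindent\emph{Step 1. Let $W$ be a nonempty proper subset of
$Y_{i,j}$ such that}
\begin{equation}\label{base}
c_i(B\cup N)=c_i(B\cup W)\subseteq B
\end{equation}
\emph{for all menus $B\subseteq Y_{i,j}\setminus W$ and $N\subseteq W$. Then
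$W=Y_{i,t}$ for some $t$ that splits $(i,j)$.}

I use induction on $j-i$. Taking $B$ and $N$ to be singletons shows that,
under $c_i$, every member of $Y_{i,j}\setminus W$ strictly beats every member
of $W$ in binary choice. Hence $Z_i\subseteq W$ and $i<j$. If $W=Z_i$, take
$t=i$. Otherwise, for menus $B\subseteq Y_{i,j}\setminus W$ and
$N\subseteq W\setminus Z_i$,
\[
c_{i+1}(B\cup N)=c_i(B\cup N\cup Z_i)=c_i(B\cup W)\subseteq B.
\]
The value does not depend on $N$, so $W\setminus Z_i$ satisfies the hypothesis
for $(i+1,j)$. By induction $W=Y_{i,t}$ for some $t<j$. Finally
$c_i(B\cup W)=c_{t+1}(B)$, so (\ref{base}) says that $t$ splits $(i,j)$.

\medskip\noindent\emph{Step 2: $H=h$.}
Condition 5 gives $H(i,i)=0$. Let $i<j$, and take a shortest pure
representation of $c_{i,j}$. It has at least one vetoer, since $c_{i,j}$
rejects $Z_i$ from $Y_{i,j}$. Its first order $S_1$ is not totally
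indifferent. The set $W=\min(Y_{i,j},S_1)$ satisfies (\ref{base}), so
$W=Y_{i,t}$ for some $t$ that splits $(i,j)$. The first vetoer abstains on
menus in $W$, and turns $B\cup W$ into $B$ for each menu
$B\subseteq Y_{t+1,j}$. The remaining vetoers therefore represent both
$c_{i,t}$ and $c_{t+1,j}$. For this $t$,
\[
H(i,j)\geq1+\max\{H(i,t),H(t+1,j)\}.
\]

Conversely, let $t$ be any index that splits $(i,j)$. Taking $N=Z_i$ in the
definition shows that $c_{i+1}$ and $c_{t+1}$ agree on the menus in
$Y_{t+1,j}$. Let $S$ be the weak order on $Y_{i,j}$ that has bottom class
$Y_{i,t}$ and agrees with $S^{c_i}$ on $Y_{t+1,j}$. After $S$, place the
$\max\{H(i,t),H(t+1,j)\}$ vetoers that Lemma \ref{glue}(b) provides for
$c_{i,t}$ and $c_{t+1,j}$. Consider the outcome at a menu $A\subseteq Y_{i,j}$.
\begin{itemize}
\item If $A\subseteq Y_{i,t}$, then $S$ abstains and the outcome is $c_i(A)$.
\item If $A$ meets both parts, the outcome is $c_{t+1}(A\setminus Y_{i,t})$.
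This equals $c_i(A)$ because $t$ splits $(i,j)$.
\item If $A\subseteq Y_{t+1,j}$, the outcome is
$c_{t+1}(v_S(A))=c_{i+1}(v_S(A))$. This equals $c_i(A)$ by Lemma \ref{link}
applied to $c_i$.
\end{itemize}
Thus $H(i,j)\leq1+\max\{H(i,t),H(t+1,j)\}$ for every such $t$. So $H$ obeys
the recursion that defines $h$.

\medskip\noindent\emph{Step 3: the shortlist.}
Put $T_s=Y_{t_{s-1}+1,\,t_s}$. Since $t_{s-1}$ is zero or a break,
$c|_{T_s}=c_{t_{s-1}+1,\,t_s}$.

Let $R,S_1,\dots,S_p$ represent $c$, and let $W$ be a nonempty proper
$R$-lower set. Then $c(B\cup N)=c(B)$ for all menus $B\subseteq X\setminus W$
and $N\subseteq W$. By Step 1, $W=Y_{1,t}$ for some $t$, and this $t$ is a
break. Hence no $R$-lower set separates two members of $T_s$, so $R$ is
indifferent on $T_s$. The orders $S_1,\dots,S_p$ thus give a pure
representation of each $c|_{T_s}$. By Step 2, $p\geq\kappa(c)$.

Conversely, let $p\geq\kappa(c)$. Let $R$ have the classes $T_1,\dots,T_u$,
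from worst to best. By the definition of a break, $c(A)=c(\max(A,R))$ for
every menu $A$. Step 2 and Lemma \ref{glue}(b) supply $p$ vetoers who
reproduce $c$ inside each $T_s$. Together with $R$ they represent $c$.

\medskip
(c) The proof of (a) uses $m-1\leq n-1$ vetoers, so the bound follows from
(b). For sharpness, let $X=\{1,\dots,n\}$ with $n\geq3$. Take a pure committee
in which the first $n-2$ vetoers prefer smaller numbers and one last vetoer
prefers larger numbers. Then $c(X)=\{2\}$, and $c$ selects the smallest number
from every other menu. Consequently each $c_i$ selects $2$ from its whole
domain. Proceeding from $i=1$, we find that for $i\leq n-2$ it selects the
smallest number from every other menu, and $Z_i=\{n-i+1\}$. The last two sets
are $Z_{n-1}=\{1\}$ and $Z_n=\{2\}$.

Let $i<t<n$, and take $B=Y_{t+1,n}$ and $N=Y_{i+1,t}$. Then
$c_i(B\cup N)=\{1\}$, whereas $c_{t+1}(B)=\{2\}$. So only $t=i$ splits
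$(i,n)$, which gives $h(1,n)=n-1$. Every break splits $(1,n)$, so the only
candidate is $t=1$. It is not a break, because $c(X\setminus\{n\})\neq c(X)$.
Hence $\kappa(c)=n-1$.

\medskip
(d) There are at most $n$ correspondences $c_i$, each with fewer than $n$
cuts, and at most $n^3$ triples $(i,t,j)$. Testing a cut requires examining at
most $3^n$ pairs $N\subseteq A$. Every other test requires a number of
comparisons per menu that is polynomial in $n$. Since
$3^n=(2^n)^{\log_2 3}$, the total time is polynomial in the number of menus.
Steps 2 and 3 of (b) construct a smallest committee from the minimizing values
of $t$.
\end{proof}

\section{Conclusion}

The characterization of minimal compromise extends to vetoers with
indifferences and to any number of vetoes. For one vetoer, three independent
conditions describe the model, and the data reveal the number of rounds on
exactly the active classes. For an arbitrary committee on a finite set, a
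representation can be built one member at a time, by adding the worst
alternatives to every menu and observing how choice responds. The same
construction yields the least number of members.

Both theorems assume sincere vetoes and observations on all menus, and the
conditions for committees are recursive. I leave open the case of incomplete
data, and whether committees of a fixed size $p\geq2$ can be described by
conditions as direct as those of Theorem \ref{one}.

\begin{thebibliography}{99}
\bibitem{bm} Bhardwaj, B. and Manocha, K. (2021). Choice by Rejection.
arXiv:2108.07424.

\bibitem{bg} Borah and Garg (2020). Paper on the ego-preserving heuristic,
cited as described in Bhardwaj and Manocha (2021), Section 7.

\bibitem{bo} Bordes, G. (1976). Consistency, Rationality and Collective
Choice. Review of Economic Studies, 43, 451--457.

\bibitem{bcdl} Bouveret, S., Chevaleyre, Y., Durand, F. and Lang, J. (2017).
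Voting by Sequential Elimination with few Voters. Proceedings of IJCAI 2017.

\bibitem{ddy} Do\u{g}an, B., Do\u{g}an, S. and Y\i ld\i z, K. (2019).
Lexicographic Choice Under Variable Capacity Constraints. arXiv:1910.13237.

\bibitem{ga} Garc\'{\i}a-Sanz, M. D. and Alcantud, J. C. R. (2015). Sequential
Rationalization of Multivalued Choice. Mathematical Social Sciences, 74,
29--33.

\bibitem{hm} Hatfield, J. W. and Milgrom, P. R. (2005). Matching with
Contracts. American Economic Review, 95(4), 913--935.

\bibitem{mmm} Mandler, M., Manzini, P. and Mariotti, M. (2012). A Million
Answers to Twenty Questions: Choosing by Checklist. Journal of Economic
Theory, 147(1), 71--92.

\bibitem{mm} Manzini, P. and Mariotti, M. (2007). Sequentially Rationalizable
Choice. American Economic Review, 97(5), 1824--1839.

\bibitem{mu} Mueller, D. C. (1978). Voting by Veto. Journal of Public
Economics, 10(1), 57--75.

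\bibitem{vc} V\'azquez Corte, M. (2020). A Model of Choice with Minimal
Compromise. arXiv:2010.08771.
\end{thebibliography}

\end{document}
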